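# Patterned $XX^T$ matrices: a fourth moment theorem and an inverse theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a $p\times n$ matrix filled with independent centred random variables according to a link function, with a bounded variance profile. Let $X$ have independent entries with the same marginals. Suppose that $p/n\to y\in(0,\infty)$, and that each variable occurs a bounded number of times in each row and column of $A$.

Under Lindeberg's condition, we show that $AA^T$ and $XX^T$ have asymptotically the same spectral distribution if and only if their fourth spectral moments, computed for Gaussian inputs, agree in the limit. For a constant profile, one moment therefore decides whether the Marčenko–Pastur law holds. The first three moments are not enough.

Using a theorem of Gowers and Long, we then show that there are exactly two obstructions. Either many rows or columns are partly repeated, or the pattern has two dense pieces that approximate left and right multiplication in the same metric group. We also give a necessary and sufficient condition for bounded i.i.d. inputs with an exploding fourth moment.

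## 1 Introduction

The *empirical spectral distribution* (ESD) of a real symmetric $p\times p$ matrix $Y$ with eigenvalues $\lambda_1,\dots,\lambda_p$ is $\mu_Y=p^{-1}\sum_i\delta_{\lambda_i}$. For random $Y$, its mean $\mathbb E\mu_Y$ is the *expected ESD* (EESD). A weak limit of either is a *limiting spectral distribution* (LSD). We metrize weak convergence by the bounded Lipschitz distance $d_{BL}$. We write $\beta_k(\mu)$ for the $k$th moment of $\mu$, and $MP_y$ for the Marčenko–Pastur law with ratio $y$.

A *pattern* consists of a *link function* $L$ from $[p]\times[n]$ to a set of labels, together with weights $\sigma_{ij}$. Given independent inputs $x_a$, one for each label, put
$$A=\big(\sigma_{ij}x_{L(i,j)}\big),\qquad X=\big(\sigma_{ij}x_{ij}\big),\qquad S_A=AA^T,\qquad S=XX^T,$$
where the $x_{ij}$ are independent and $x_{ij}$ has the law of $x_{L(i,j)}$. All these objects may depend on $n$.

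Bose and Sen [9] study $S$ and $S_A$ side by side. They find the LSD of $S$ under general moment conditions, and the limit of the EESD of $S_A$ for eight link functions of Toeplitz, Hankel and circulant type, extending [6]. Their two theorems lead to different limits. We ask which feature of a pattern is responsible. Call the pattern *invisible* if
$$d_{BL}(\mu_{S_A},\mu_S)\to0\quad\text{in probability}.$$
Throughout, each label occurs a bounded number of times in each row and column. This is Property B of [8], the standing assumption of the theory.

(a) Several sufficient conditions for the semicircle and Marčenko–Pastur laws are known. Those of Schenker and Schulz-Baldes [21] and Hofmann-Credner and Stolz [17] require a typical variable to be used $o(n)$ times. So does the theory of Bandeira, Boedihardjo and van Handel [3], when applied to patterns. Further families are treated in [4, 7], and multiplication tables of groups in [1]. To our knowledge, no necessary and sufficient condition was known short of checking all the moments. Theorem 2.1 shows that, under Lindeberg's condition, the fourth moment decides all the others.

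(b) The classical patterns with other limits [6, 10, 16] are built from addition in an abelian group. Theorem 2.2 gives a converse. Under Lindeberg's condition, a visible pattern without partly repeated rows or columns must contain an approximate group law. The group is not required to be abelian. What matters is that it acts from both sides, and this condition is also sufficient.

(c) The paper [9] also covers inputs with exploding moments, such as sparse ones. Theorem 2.3 characterizes invisibility for bounded i.i.d. inputs of this kind. Groups play no role there.

The results are stated in Section 2 and illustrated in Section 3. Sections 4–6 contain the proofs and applications.

## 2 Main results

A *line* is a row or a column, so there are $N=p+n$ lines. A *cell* is a pair consisting of a row and a column. Its label and weight are written $L(u,v)$ and $\sigma_{uv}$, with $u,v$ in either order. A *walk* is a sequence of lines that are alternately rows and columns, starting with either. A *circuit* is a closed walk. Its weight $\sigma_\pi$ is the product of the weights of its steps.

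**Assumption A.**

(i) $p/n\to y\in(0,\infty)$ and $0\le\sigma_{ij}\le1$. Each label occurs at most $\Delta$ times in each line, where $\Delta$ does not depend on $n$.

(ii) The inputs are real and independent, with $\mathbb Ex_a=0$ and $n\mathbb Ex_a^2=1$.

(iii) For every $\varepsilon>0$, $\ n^{-1}\sum_{i,j}\mathbb E\big[x_{L(i,j)}^2\mathbf 1\{|x_{L(i,j)}|>\varepsilon\}\big]\to0$.

Unequal variances, and triangular or band shapes, can be absorbed in the weights.

Let $m_k(A)$ and $m_k(X)$ be the values of $p^{-1}\mathbb E\operatorname{Tr}S_A^k$ and $p^{-1}\mathbb E\operatorname{Tr}S^k$ for $N(0,1/n)$ inputs. They depend only on the pattern.

An *octagon* is a circuit $(v_0,\dots,v_7,v_0)$ whose labels follow the word $abcadcbd$, that is,
$$\begin{aligned}L(v_0,v_1)&=L(v_3,v_4),& L(v_1,v_2)&=L(v_6,v_7),\\ L(v_2,v_3)&=L(v_5,v_6),& L(v_4,v_5)&=L(v_7,v_0).\end{aligned}\tag{2.1}$$
Define
$$\kappa_n=\frac1{Nn^4}\sum_{\pi\text{ octagon}}\sigma_\pi,\qquad 
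\tau_n=\frac1N\sum_{u\ne u'}\Big(\frac1n\sum_v\sigma_{uv}\sigma_{u'v}\mathbf 1\{L(u,v)=L(u',v)\}\Big)^2,$$
where $(u,u')$ runs over ordered pairs of distinct parallel lines.

**Theorem 2.1.** *Under Assumption A, the following are equivalent.*

*(a) The pattern is invisible.*

*(b) $d_{BL}(\mathbb E\mu_{S_A},\mathbb E\mu_S)\to0$.*

*(c) $m_4(A)-m_4(X)\to0$.*

*(d) $\tau_n\to0$ and $\kappa_n\to0$.*

*Moreover, for every $k$,*
$$0\le m_k(A)-m_k(X)\le C_k\big(m_4(A)-m_4(X)+n^{-2}\big)^{1/4},\tag{2.2}$$
*where $C_k$ depends only on $k$, $\Delta$ and the bounds on $p/n$.*

**Remark 2.1.** If $\sigma\equiv1$, the theorem says that $\mu_{S_A}\to MP_y$ in probability if and only if $m_4(A)\to1+6y+6y^2+y^3$. Section 3.2 shows that the first three moments do not suffice.

We next describe the obstructions.

**Definition 2.1.** Distinct parallel lines $u,u'$ are *$\delta$-twins* if at least $\delta n$ lines $v$ satisfy $L(u,v)=L(u',v)$ and $\sigma_{uv},\sigma_{u'v}\ge\delta$. The pattern is *$\delta$-repetitive* if at least $\delta n$ lines have a $\delta$-twin.

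A *metric group* is a group $G$ with a bi-invariant metric $d_G$, which may take the value $\infty$. A map into $G$ is *separated* if distinct points have images at distance at least $1$.

**Definition 2.2.** A *two-sided $(\delta,\eta)$-table along the rows* consists of

- a metric group $G$;
- a set $I$ of at least $\delta n$ rows, sets $J_1,J_2$ of columns, and sets $\Sigma_1,\Sigma_2$ of at most $n/\delta$ labels each;
- separated maps $\phi:I\to G$, $\psi_r:J_r\to G$ and $\omega_r:\Sigma_r\to G$, for $r=1,2$.

Each row $i\in I$ must contain at least $\delta n$ cells of type 1 and at least $\delta n$ cells of type 2. Here $(i,j)$ has type $r$ if $j\in J_r$, $L(i,j)\in\Sigma_r$, $\sigma_{ij}\ge\delta$ and
$$\begin{aligned}d_G\big(\omega_1(L(i,j)),\,\phi(i)\psi_1(j)\big)&\le\eta\qquad(r=1),\\ d_G\big(\omega_2(L(i,j)),\,\psi_2(j)\phi(i)\big)&\le\eta\qquad(r=2).\end{aligned}$$
A table along the columns is defined by exchanging rows and columns.

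**Theorem 2.2.** *Suppose Assumption A holds, and fix $\eta\in(0,1/10]$. The pattern fails to be invisible if and only if there is a $\delta>0$ such that, for infinitely many $n$, it is $\delta$-repetitive or contains a two-sided $(\delta,\eta)$-table along the rows or the columns.*

**Remark 2.2.** If $G$ is abelian, the same cells can serve for both types. The error $\eta$ comes from the theorem of Gowers and Long [14]. Green [15] showed that it cannot be removed from their theorem, and we do not claim an exact group law.

For exploding moments we use the following assumption. It covers centred and rescaled $\mathrm{Ber}(\lambda/n)$ inputs.

**Assumption B.** Parts (i) and (ii) of Assumption A hold. The inputs are identically distributed for each $n$, are bounded by a constant independent of $n$, and satisfy $\liminf n\mathbb Ex_a^4>0$.

Summing over ordered pairs of cells $e,f$ with $L(e)=L(f)$, put
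$$\zeta_n=\frac1{n^3}\sum_{e,f}\sigma_e^2\sigma_f^2,\qquad \rho_n=\frac1{n^2}\sum_{e\ne f\text{ in a common line}}\sigma_e^2\sigma_f^2 .$$

**Theorem 2.3.** *Under Assumption B, the pattern is invisible if and only if $\zeta_n\to0$ and $\rho_n\to0$.*

These are averaged forms of the conditions in [17, 21]. Thus those conditions are sharp for sparse inputs, although Section 3.1 shows that they are not necessary under Assumption A.

The main inequality behind Theorem 2.1 does not need a pattern. Write $\operatorname{tr}$ for the normalized trace.

**Theorem 2.4.** *Let $H_1,H_2,\dots$ be independent copies of a real symmetric matrix $H$ with centred, jointly Gaussian entries and $\mathbb EH^2=I$. Put*
$$\kappa=\mathbb E\operatorname{tr}(H_1H_2H_3H_1H_4H_3H_2H_4).$$
*Then $\kappa\ge0$, and $\mathbb E\operatorname{tr}(H_{i_1}\cdots H_{i_r})$ differs from the corresponding moment of free standard semicircular variables by at most $C_r\kappa^{1/4}$, where $C_r$ depends only on $r$. Hence, for a sequence of such matrices, all mixed moments converge to their free values if and only if $\kappa\to0$.*

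## 3 Examples

In this section $\sigma\equiv1$ and Assumption A holds.

### 3.1 A group table

Let $G$ be a group of order $p=n$, and let $L(g,h)=gh$. No label repeats in a line, so $\tau_n=0$. The walk from a row $g$ with labels $abcadcbd$ ends at
$$db^{-1}cd^{-1}ac^{-1}ba^{-1}g .$$
It closes exactly when $a^{-1}d$ and $b^{-1}c$ commute. Walks from columns behave in the same way, in the opposite group. So $\kappa_n$ is the probability that two uniform elements of $G$ commute.

The LSD is therefore $MP_1$ if and only if this probability tends to zero, as it does for the symmetric groups $\mathfrak S_m$. This agrees with the representation-theoretic results of Adamczak [1]. A table acting from one side only can thus be invisible.

### 3.2 Three moments are not enough

Take $G=\mathfrak S_m$, $p=m!$ and $n=2p$. Index the columns by $G\times\{1,2\}$, and put
$$L(g,(h,1))=(gh,1),\qquad L(g,(h,2))=(hg,2).$$
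This is an exact two-sided table.

Take Gaussian inputs. Then $S_A=(W_1+W_2)/2$, where $W_1,W_2$ are independent matrices of the kind in Section 3.1, for $G$ and its opposite. The matrix $W_1$ is a combination of left translations and $W_2$ is a combination of right translations, so they commute.

Apply Theorem 2.4 to $H=\left(\begin{smallmatrix}0&Y\\Y^T&0\end{smallmatrix}\right)$, where $YY^T=W_r$. With $c_j=\beta_j(MP_1)$, it gives
$$\operatorname{tr}\mathbb EH^{2j}\to c_j,\qquad \operatorname{tr}(\mathbb EH^{2j})^2=\mathbb E\operatorname{tr}H_1^{2j}H_2^{2j}\to c_j^2 .$$
Hence $\operatorname{tr}(\mathbb EW_r^j-c_jI)^2\to0$, and
$$m_k(A)=2^{-k}\sum_j\binom kj\operatorname{tr}\big(\mathbb EW_1^j\,\mathbb EW_2^{k-j}\big)\to2^{-k}\sum_j\binom kjc_jc_{k-j}.$$

By Lemma 4.2 below, the LSD is the law of the average of two independent $MP_1$ variables. Its first four moments are $1,\frac32,\frac{11}4,\frac{46}8$. Those of $MP_{1/2}$ are $1,\frac32,\frac{11}4,\frac{45}8$.

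## 4 Details for the fourth moment theorem

### 4.1 Preliminaries

We use the language of words from [8, 9]. A *word* is a partition of the steps of a walk, written as a string of letters. It is *pair-matched* if each letter occurs exactly twice. A walk is *compatible* with $w$ if steps with equal letters have equal labels. If the converse also holds, $w$ is the *exact word* of the walk.

Put $K=\Delta\sup_nN/n$. A new letter allows at most $N$ choices of the next line, and an old letter at most $\Delta$. So if $w$ has length $r$ and $\ell$ letters,
$$\#\{\text{walks from a given line compatible with }w\}\le N^\ell\Delta^{r-\ell}.\tag{4.1}$$

Define symmetric $N\times N$ matrices $B_a$ by
$$(B_a)_{uv}=n^{-1/2}\sigma_{uv}\mathbf 1\{L(u,v)=a\},$$
with zero entries for parallel lines. For a pair-matched word $w$ of length $2k$, put
$$t(w)=\sum_{a_1,\dots,a_k}\operatorname{tr}\big(B_{a_{w[1]}}\cdots B_{a_{w[2k]}}\big).\tag{4.2}$$
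This is $(Nn^k)^{-1}$ times the total weight of the circuits compatible with $w$. In particular $\kappa_n=t(abcadcbd)$. Wick's formula and (4.1) give
$$m_k(A)=\frac N{2p}\sum_wt(w),\qquad 0\le t(w)\le K^k.\tag{4.3}$$

The matrix $X$ has link function $L^0(i,j)=(i,j)$, and we mark its quantities with a superscript $0$. Equal cells have equal labels, so
$$t(w)\ge t^0(w)\quad\text{for every }w.\tag{4.4}$$

Write $\sum_aB_a^2=D+R$, where $D$ is the diagonal part. Then $D=\sum_a(B_a^0)^2$ and $\tau_n=\operatorname{tr}R^2$. The row sums of $D+R$ are at most $K$, so its operator norm is at most $K$.

Below, $\|\cdot\|_q$ is the unnormalized Schatten norm. The first lemma is the usual moment method. It follows from Carleman's condition on $[0,\infty)$ by passing to subsequences.

**Lemma 4.1.** *Let $\nu_n,\nu_n'$ be probability measures on $[0,\infty)$ whose $k$th moments are at most $(Ck)^{2k}$ for all $k$. Then $d_{BL}(\nu_n,\nu_n')\to0$ if and only if $\beta_k(\nu_n)-\beta_k(\nu_n')\to0$ for all $k$. If $\mu_n$ is a random probability measure on $[0,\infty)$ and $\beta_k(\mu_n)-\beta_k(\nu_n)\to0$ in probability for all $k$, then $d_{BL}(\mu_n,\nu_n)\to0$ in probability.*

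Let $\nu_A$ and $\nu_X$ be the EESDs of $S_A$ and $S$ for Gaussian inputs. The following reduction is also standard [8, 10]. We prove it in the form needed here.

**Lemma 4.2.** *Under Assumption A, $d_{BL}(\mu_{S_A},\nu_A)\to0$ and $d_{BL}(\mu_S,\nu_X)\to0$ in probability.*

*Proof.* The second statement is the first one for $L^0$. The Hoffman–Wielandt inequality for singular values [2, Theorem A.37] and Cauchy–Schwarz give
$$\mathbb E\,d_{BL}(\mu_{YY^T},\mu_{ZZ^T})\le\frac1p\big(\mathbb E\|Y-Z\|_2^2\big)^{1/2}\big(2\mathbb E\|Y\|_2^2+2\mathbb E\|Z\|_2^2\big)^{1/2}.\tag{4.5}$$
Choose $\varepsilon_n\to0$ so slowly that (iii) holds with $\varepsilon=\varepsilon_n$. Let $\tilde x_a$ be the centred version of $x_a\mathbf 1\{|x_a|\le\varepsilon_n\}$, and put $s_a^2=n\mathbb E\tilde x_a^2\le1$. Then
$$(1-s_a)^2/n\le\mathbb E(x_a-\tilde x_a)^2\le\mathbb E\big[x_a^2\mathbf 1\{|x_a|>\varepsilon_n\}\big].$$
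By (4.5), we may replace $x_a$ by $\tilde x_a$, and the Gaussian inputs by $N(0,s_a^2/n)$ variables. In both new families, each absolute moment of order at least three is $o(1/n)$, uniformly in $a$.

Expand
$$\operatorname{Tr}S_A^k=\tfrac12\sum_\pi\sigma_\pi x_\pi\tag{4.6}$$
over circuits of length $2k$, where $x_\pi$ is the product of the inputs along $\pi$. Group the circuits by exact word. Words with an unrepeated letter contribute zero to the expectation. By (4.1), words with a letter occurring three or more times contribute $o(n)$. Pair-matched words contribute the same amount for both families. So the expected spectral moments differ by $o(1)$.

For the variance of (4.6), only pairs $\pi,\pi'$ that share a label, and in which every label occurs at least twice in total, can contribute. Fix their joint exact word, with $\ell$ letters. There are $O(n^{\ell+2})$ such pairs, and $\mathbb Ex_\pi\,\mathbb Ex_{\pi'}=O(n^{-\ell-1})$.

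If some letter occurs three or more times, then $\mathbb Ex_\pi x_{\pi'}=o(n^{-\ell})$. Otherwise $\mathbb Ex_\pi x_{\pi'}=O(n^{-\ell})$, and a shared letter occurs exactly once in $\pi$. Rotate $\pi$ so that this step comes last. It is then determined by the other steps, so there are only $O(n^{\ell+1})$ pairs. The variance is thus $o(n^2)$, and Lemma 4.1 applies. ∎

### 4.2 Relation to existing results

**Symmetric matrices.** Suppose Assumption A holds, $p=n$, $\sigma\equiv1$ and $L$ is symmetric. The proof of Lemma 4.2 applies to $\mu_A$ itself, with circuits of any length in $[n]$. The Gaussian EESD of $A$ is symmetric, and $S_A=A^2$. So Theorem 2.1 shows that *the semicircle law holds in probability if and only if $\mathbb E\operatorname{tr}A^8\to14$ for Gaussian inputs*.

**Intrinsic freeness.** The idea of controlling all crossings by one parameter is due to Tropp [22], and was developed in [3]. Tropp's parameter is a supremum over unitary matrices inserted between the four factors of a crossing. The point of Lemma 4.3 below is that the crossing can be chosen with one of its four gaps empty. The resulting parameter is itself a moment, and this makes the criterion necessary as well as sufficient.

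**Other fourth moment theorems.** Theorem 2.1 is analogous to the fourth moment theorems for Wiener and Wigner chaos [20, 18], and to the four-cycle criterion for quasirandom graphs [12]. We do not use these results.

### 4.3 Proofs of Theorems 2.1 and 2.4

**Lemma 4.3.** *Let $(B_a)$ be any finite family of real symmetric $N\times N$ matrices with $\|\sum_aB_a^2\|\le K$. Define $t$ by (4.2), and put $\kappa=t(abcadcbd)$. Then $\kappa\ge0$. If $w$ is a nonempty pair-matched word of length $2k$ with no two adjacent letters equal, then*
$$|t(w)|\le C_kK^{k-1}\kappa^{1/4},$$
*where $C_k$ depends only on $k$.*

*Proof.* Let $(e_a)$ be the standard basis indexed by the labels, and set
$$M=\sum_{a,b}B_aB_b\otimes e_be_a^T.\tag{4.7}$$
This matrix is symmetric, and multiplying out gives
$$\|M\|_4^4=\operatorname{Tr}M^4=\sum_{a,b,c,d}\operatorname{Tr}(B_aB_b\,B_cB_a\,B_dB_c\,B_bB_d)=N\kappa.\tag{4.8}$$

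Choose a letter $a$ of $w$ whose two occurrences are closest together. Let $b\neq a$ be the letter following the first $a$. By minimality, the other $b$ does not lie between the two $a$'s. A rotation does not change $t(w)$, so we may assume that
$$w=a\,b\,w_1\,a\,w_2\,b\,w_3,$$
where the strings $w_s$ may be empty.

Let $H=\sum_ag_aB_a$, with independent standard Gaussians $g_a$. Assign an independent copy of $H$ to each remaining letter, and let $U_s$ be the product of these copies along $w_s$. Put
$$F_1=\sum_aU_1B_a\otimes e_a,\qquad F_3=\sum_bU_3^TB_b\otimes e_b .$$
Then
$$N\,t(w)=\mathbb E\sum_{a,b}\operatorname{Tr}(B_aB_bU_1B_aU_2B_bU_3)=\mathbb E\operatorname{Tr}(MF_1U_2F_3^T).\tag{4.9}$$

Let $\Phi(Y)=\sum_aB_aYB_a$. By Cauchy–Schwarz,
$$|\operatorname{Tr}Z^T\Phi(Y)|\le\Big(\sum_a\|B_aZ\|_2^2\Big)^{1/2}\Big(\sum_a\|YB_a\|_2^2\Big)^{1/2}\le K\|Z\|_2\|Y\|_2 .$$
Hence $\|F_1\|_4^2=\|\Phi(U_1^TU_1)\|_2\le K\|U_1\|_4^2$. Likewise $\|F_3\|_4^2\le K\|U_3\|_4^2$.

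The noncommutative Khintchine inequality [11] states that $\mathbb E\operatorname{Tr}H^{2r}\le(2r-1)!!\operatorname{Tr}(\sum_aB_a^2)^r$. If $w_s$ has length $l_s$, Hölder's inequality therefore gives
$$\mathbb E\|U_s\|_4^4\le\mathbb E\operatorname{Tr}H^{4l_s}\le(4l_s-1)!!\,NK^{2l_s}.$$
Apply Hölder's inequality to (4.9), and use (4.8) and $l_1+l_2+l_3=2k-4$. We obtain
$$N|t(w)|\le K\|M\|_4\prod_{s=1}^3\big(\mathbb E\|U_s\|_4^4\big)^{1/4}\le C_kNK^{k-1}\kappa^{1/4}.\qquad∎$$

*Proof of Theorem 2.4.* Write $H=\sum_ag_aB_a$, so that $\sum_aB_a^2=I$. The mixed moment is the sum of $t(w)$ over the pairings that join only equal indices. The free moment is the number of non-crossing pairings among these.

Deleting two adjacent equal letters does not change $t(w)$. Repeated deletions reduce a non-crossing word to the empty word, so it has $t(w)=1$. They reduce a crossing word to one covered by Lemma 4.3. This proves the bound. The last assertion follows because the free value of the moment $\kappa$ is zero. ∎

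We now return to patterns.

**Lemma 4.4.** *Every pair-matched word of length $2k$ satisfies*
$$t(w)-t^0(w)\le C\big(\tau_n^{1/2}+\kappa_n^{1/4}\big),$$
*where $C$ depends only on $k$ and $K$.*

*Proof.* Let $\mathbf D=(D_1,\dots,D_{2k})$ be diagonal matrices with entries in $[0,1]$. Define $t(w;\mathbf D)$ by inserting $D_s$ after the $s$th factor in (4.2). We prove the bound for $t(w;\mathbf D)-t^0(w;\mathbf D)$ by induction on $k$.

Suppose no two adjacent letters are equal. All matrix entries are nonnegative, so $t(w;\mathbf D)\le t(w)$ and $t^0(w;\mathbf D)\ge0$. Lemma 4.3 gives the bound.

Otherwise, rotate so that $w=aaw'$. The diagonal part of $\Phi(D_1)$ does not depend on the link function. Thus
$$\Phi(D_1)=\Phi^0(D_1)+R',$$
where $\Phi^0(D_1)$ is diagonal with entries in $[0,K]$, and $0\le R'\le R$ entrywise. Let $W$ be the product of the remaining factors, summed over the letters of $w'$. Then
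$$t(w;\mathbf D)=\operatorname{tr}\big(\Phi^0(D_1)W\big)+\operatorname{tr}(R'W),\qquad t^0(w;\mathbf D)=\operatorname{tr}\big(\Phi^0(D_1)W^0\big).$$

If $w'$ is empty, the two terms containing $\Phi^0(D_1)$ are equal. If not, they are $Kt(w';\mathbf D')$ and $Kt^0(w';\mathbf D')$, where the last matrix of $\mathbf D'$ is $D_{2k}\Phi^0(D_1)D_2/K$. The induction hypothesis bounds their difference.

Finally, $W$ is nonnegative, with row sums at most $K^{k-1}$ by (4.1). So
$$\operatorname{tr}(R'W)\le N^{-1}\|R\|_2\|W\|_2\le K^{k-1}\tau_n^{1/2}.\qquad∎$$

*Proof of Theorem 2.1.* An octagon for $L^0$ has $v_1=v_3=v_5=v_7$, $v_0=v_4$ and $v_2=v_6$. Hence $\kappa_n^0\le N^2/n^4$. Since $D$ and $R$ have nonnegative entries,
$$t(aabbccdd)-t^0(aabbccdd)=\operatorname{tr}(D+R)^4-\operatorname{tr}D^4\ge\operatorname{tr}R^4\ge\tau_n^2 .$$
By (4.4), we may discard all other words in (4.3). This gives
$$\tau_n^2+\kappa_n\le\frac{2p}N\big(m_4(A)-m_4(X)\big)+\frac{N^2}{n^4}.$$
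Together with Lemma 4.4, this proves (2.2) and the equivalence of (c) and (d).

By Lemma 4.2, each of (a) and (b) is equivalent to $d_{BL}(\nu_A,\nu_X)\to0$. By (4.3) and Lemma 4.1, this holds exactly when $m_k(A)-m_k(X)\to0$ for every $k$. By (2.2), that is equivalent to (c). ∎

## 5 Details for the inverse theorem

### 5.1 Preliminaries

A *partial Latin square* is a set $\Gamma\subset E_1\times E_2\times E_3$ in which two distinct triples agree in at most one coordinate. A *rectangle* in $\Gamma$ is an ordered family $(j_s,a_t,i_{st})_{s,t\in\{1,2\}}$ of its triples. An *octahedron* is an ordered pair of rectangles with the same array $(i_{st})$. Degenerate configurations are allowed.

**Result 5.1** (Gowers and Long [14, Theorem 1.9]). *For all $\varepsilon,\eta>0$ there is a $\gamma>0$ with the following property. Suppose $|E_1|=|E_2|=|E_3|=N$ and the partial Latin square $\Gamma$ has at least $\varepsilon N^5$ octahedra. Then there are a subset $\Gamma'\subset\Gamma$ with $|\Gamma'|\ge\gamma N^2$, a metric group $G$, and separated maps $\alpha_r:E_r\to G$ such that*
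$$d_G\big(\alpha_1(j)\alpha_2(a),\alpha_3(i)\big)\le\eta\qquad\text{for all }(j,a,i)\in\Gamma'.$$

By Section 3.1, having many octahedra does not make a pattern visible. We shall use octagons to find a partial Latin square with many octahedra that occurs in the pattern *twice*, on the same rows, with the roles of columns and labels exchanged. The two occurrences give the two sides of the table.

### 5.2 Proof of Theorem 2.2

**Lemma 5.1.** *If the pattern contains a two-sided $(\delta,\eta)$-table with $\eta\le1/10$, then $\kappa_n\ge\delta^{23}(n/N)^5$.*

*Proof.* Suppose the table is along the rows; the other case is identical. Form a bipartite graph on $P=J_1\times\Sigma_2$ and $P'=J_2\times\Sigma_1$. Join $(j,b)$ to $(j',a)$ if some $i\in I$ has a type 1 cell $(i,j)$ with label $a$ and a type 2 cell $(i,j')$ with label $b$.

By separation, $(j,a)$ determines $i$. So the graph has at least $\delta^3n^3$ edges. On each edge, the corresponding entry $(B_aB_b)_{jj'}$ of the matrix (4.7) is at least $\delta^2/n$.

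Give $(j,b)$ the position $\omega_2(b)\psi_1(j)$ in $G$, and give $(j',a)$ the position $\psi_2(j')\omega_1(a)$. For an edge, both positions are within $\eta$ of $\psi_2(j')\phi(i)\psi_1(j)$. Hence two vertices of $P$ with a common neighbour have positions within $4\eta$. Since $8\eta<1$, the first vertex and the column of the second determine the label of the second. So at most $N|P|$ ordered pairs in $P$ have a common neighbour.

Let $q(\xi,\xi')$ be the number of common neighbours of $\xi,\xi'\in P$. Since $|P|,|P'|\le Nn/\delta$, Cauchy–Schwarz gives
$$\sum q\ge\frac{\delta^6n^6}{|P'|}\ge\frac{\delta^7n^5}N,\qquad \sum q^2\ge\frac{(\sum q)^2}{N|P|}\ge\frac{\delta^{15}n^9}{N^4}.$$
The matrix $M$ is symmetric with nonnegative entries. So (4.8) yields $N\kappa_n=\|M^2\|_2^2\ge(\delta^2/n)^4\sum q^2$. ∎

**Lemma 5.2.** *For all $\varepsilon,\eta>0$ there is a $\delta=\delta(\varepsilon,\eta,K)>0$ such that a pattern with $\kappa_n\ge\varepsilon$ contains a two-sided $(\delta,\eta)$-table.*

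*Proof.* The positive constants $c_0,\dots,c_4$ depend only on $\varepsilon$ and $K$. Put $c_0=\varepsilon/(2K^4)$. By (4.1), octagons containing a cell of weight less than $c_0$ contribute at most $\varepsilon/2$ to $\kappa_n$.

Exchanging rows and columns if necessary, we obtain a set $\mathcal O$ of at least $c_1N^5$ octagons in which $v_1$ is a row and all weights are at least $c_0$. Partition it into sets $\mathcal O_z$ according to the value of $z=(v_4,v_5,v_6)$.

**Step 1** (A partial Latin square that occurs twice). Fix $z$. For an octagon in $\mathcal O_z$, write $a=L(v_0,v_1)$ and $b=L(v_1,v_2)$.

By (2.1), each of $a$ and $v_2$ determines the other, through $v_3$, up to $\Delta^2$ choices. Similarly, each of $v_0$ and $b$ determines the other, through $v_7$, up to $\Delta^2$ choices. A bipartite graph of maximum degree at most $\Delta^2$ is a union of $\Delta^2$ matchings. So there are injective partial maps $\theta_z$ from labels to columns, and $\lambda_z$ from columns to labels, such that
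$$v_2=\theta_z(a),\qquad b=\lambda_z(v_0)$$
for at least $\Delta^{-4}|\mathcal O_z|$ of the octagons.

Record the triple $(v_0,a,v_1)$ of each of these octagons. A triple is recorded at most $\Delta^2$ times, and it shares two coordinates with at most $2(\Delta-1)$ other triples. A greedy selection therefore gives a partial Latin square $\Gamma_z$ with
$$|\Gamma_z|\ge|\mathcal O_z|/(2\Delta^7).$$
Its labels all occur in the column $v_4$, so there are at most $N$ of them. Every $(j,a,i)\in\Gamma_z$ satisfies
$$L(i,j)=a,\qquad L(i,\theta_z(a))=\lambda_z(j),\tag{5.1}$$
and both cells have weight at least $c_0$. Also, $(j,i,\theta_z(a))$ is the initial segment $(v_0,v_1,v_2)$ of an octagon in $\mathcal O_z$.

**Step 2** (Some $\Gamma_z$ has many octahedra). Call any family $Q=(j_s,a_t,i_{st})_{s,t\in\{1,2\}}$ with $L(i_{st},j_s)=a_t$ a *rectangle of the pattern*. Choosing $j_1,j_2,i_{11},i_{12}$ first, we see that there are at most $\Delta^2N^4$ of them. Let $r(\mathbf i)$ be the number with array $\mathbf i=(i_{st})$.

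Two applications of Cauchy–Schwarz show that $\Gamma_z$ contains at least $|\Gamma_z|^4/N^4$ rectangles. Now $\sum_z|\Gamma_z|\ge c_2N^5$, and $z$ takes at most $N^3$ values. By convexity, there are at least $c_2^4N^7$ pairs $(z,Q)$ with $Q$ a rectangle in $\Gamma_z$.

For such a pair, (5.1) shows that
$$Q^*=\big(\theta_z(a_s),\lambda_z(j_t),i_{ts}\big)_{s,t}$$
is a rectangle of the pattern with the transposed array $\mathbf i^T$. Together, $Q$ and $Q^*$ determine the segment $(j_1,i_{11},\theta_z(a_1))$. This segment extends to at most $\Delta^2N^2$ values of $z$: choose $v_3$ and $v_5$ freely, and use (2.1) for $v_4$ and $v_6$.

Call $\mathbf i$ *popular* if $r(\mathbf i^T)\ge c_3N$, where $c_3=c_2^4/(2\Delta^4)$. The number of pairs $(z,Q)$ with an unpopular array is at most
$$\Delta^2N^4\cdot c_3N\cdot\Delta^2N^2=\tfrac12c_2^4N^7.$$
So some $\Gamma_z$ contains at least $\frac12c_2^4N^4$ rectangles with popular arrays. There are at most $\Delta^2N^3/c_3$ popular arrays. By Cauchy–Schwarz, this $\Gamma_z$ has at least $c_4N^5$ octahedra.

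**Step 3** (The table). Pad the three coordinate sets of this $\Gamma_z$ to size $N$, and apply Result 5.1. On the rows, columns and labels that occur in $\Gamma'$, define $\phi=\alpha_3$ and
$$\psi_1(\theta_z(a))=\alpha_2(a)^{-1},\qquad\omega_1(\lambda_z(j))=\alpha_1(j),$$
$$\psi_2(j)=\alpha_1(j)^{-1},\qquad\omega_2(a)=\alpha_2(a).$$
These maps are well defined because $\theta_z$ and $\lambda_z$ are injective. They are separated because inversion is an isometry of $G$.

Let $(j,a,i)\in\Gamma'$. By (5.1) and bi-invariance, the cell $(i,\theta_z(a))$ satisfies the inequality for type 1, and the cell $(i,j)$ satisfies the inequality for type 2. Distinct triples give distinct cells of each type.

Each row belongs to at most $N$ triples. So at least $\gamma N/2$ rows belong to at least $\gamma N/2$ triples of $\Gamma'$ each. Take these rows for $I$, and put $\delta=\min(c_0,\gamma/2,1/K)$. ∎

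*Proof of Theorem 2.2.* If $u,u'$ are $\delta$-twins, then $R_{uu'}\ge\delta^3$. So a $\delta$-repetitive pattern has $\tau_n\ge\delta^7n/N$.

If $u$ has no $\delta$-twin, then $R_{uu'}\le\delta+\delta K$ for all $u'$. The row sums of $R$ are at most $K$. So a pattern that is not $\delta$-repetitive has
$$\tau_n\le\frac KN\sum_u\max_{u'}R_{uu'}\le3K^2\delta .$$
Thus $\tau_n\not\to0$ exactly when, for some $\delta>0$, the pattern is $\delta$-repetitive infinitely often.

By Lemmas 5.1 and 5.2, $\kappa_n\not\to0$ exactly when, for some $\delta>0$, it contains a two-sided $(\delta,\eta)$-table infinitely often. Now apply Theorem 2.1. ∎

### 5.3 Applications

Assumption A holds throughout this subsection.

#### 5.3.1 Lightly used labels

A two-sided table has at least $\delta^2n^2$ cells of weight at least $\delta$ that carry at most $n/\delta$ labels. By Cauchy–Schwarz, it forces $\zeta_n\ge\delta^9$. So if $\zeta_n\to0$, the pattern is invisible if and only if $\tau_n\to0$. This applies whenever every label occurs $o(n)$ times, uniformly.

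#### 5.3.2 The classical patterns

Each of the eight link functions of [9] is an injective function of $i+j$ or of $i-j$ on some block with sides proportional to $n$. For $\sigma\equiv1$, this block is a two-sided table with $G=\mathbb Z$. So none of them is invisible.

#### 5.3.3 Latin squares

Let $\sigma\equiv1$ and let $L$ be a Latin square, so that $\tau_n=0$. The number of octahedra is unchanged when the three coordinates are permuted. Step 2 above therefore shows that any sequence of Latin squares with $o(n^5)$ octahedra gives the $MP_1$ law. This includes almost all Latin squares, since a uniformly random one has $(4+o(1))n^4$ octahedra with high probability [19, Theorem 1.5].

#### 5.3.4 Curved diagonals

Here the entries are constant along the level curves of an analytic function. Only $O(n)$ independent variables are used, as in a Hankel matrix.

**Result 5.2.** *Let $f(s,t)$ be real analytic near $[0,1]^2$, with $|f_s|,|f_t|\ge1$ on the square. Let $p=n$, $\sigma\equiv1$ and $L(i,j)=\lfloor nf(i/n,j/n)\rfloor$. Under Assumption A, $\mu_{S_A}\to MP_1$ in probability if and only if*
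$$\partial_s\partial_t\log|f_s/f_t|\not\equiv0.\tag{5.2}$$

For example, $s+t+s^2t$ gives the $MP_1$ law, while $s+t+st$ does not. The exceptional functions are those with zero web curvature [5]. They have the form that appears in the Elekes–Rónyai theorem [13].

*Proof.* The bounds on the derivatives give $\Delta=1$, and hence $\tau_n=0$.

Suppose (5.2) fails. Then $f_s/f_t=F_1'(s)/F_2'(t)$ for some $F_1,F_2$ with nonvanishing derivatives. Hence $\chi(f(s,t))=F_1(s)+F_2(t)$ for a bi-Lipschitz function $\chi$ on $\mathbb R$. It follows that
$$\big|n\chi(L(i,j)/n)-nF_1(i/n)-nF_2(j/n)\big|\le C.$$
Restrict $i$, $j$ and $L(i,j)$ to residue classes modulo $q$, chosen so that at least $n^2/q^3$ cells remain. Each of the three functions in the display now separates distinct arguments by at least $cq$, with $c>0$ independent of $q$. Fix $q\ge10C/c$, divide the functions by $cq$, and keep the rows with at least $n/(2q^3)$ remaining cells. This gives a two-sided table with $G=\mathbb R$ and $\eta=1/10$. By Theorem 2.2, the $MP_1$ law fails.

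Conversely, suppose $\kappa_n\not\to0$. By symmetry we may assume that, infinitely often, there are at least $cn^5$ octagons in which $v_1$ is a row. Let $Z\subset[0,1]^8$ be the compact solution set of (2.1) with $f$ in place of $L$, where the odd coordinates are the first argument of $f$.

After division by $n$, the octagons solve these equations up to $1/n$, so they lie within $o(1)$ of $Z$. Each octagon is determined by $(v_0,v_1,v_2,v_3,v_5)$. Hence the projection of $Z$ on these five coordinates has Lebesgue measure at least $c$.

Near any point of $Z$, the first three equations express $v_4,v_6,v_7$ analytically in terms of the five coordinates. Cover $Z$ by finitely many such neighbourhoods. In one of them the fourth equation holds on a set of positive measure, and therefore identically. There we may use $s=v_1$ and the four labels $a,b,c,d$ as local coordinates.

Following the labels $b,c$ gives local diffeomorphisms $v_3=P(v_1)$ and $v_5=\tilde P(v_7)$. Following $a,d$ gives $v_7=T(v_1)$ and $v_5=\tilde T(v_3)$. The identity just obtained is
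$$\tilde T\circ P=\tilde P\circ T.\tag{5.3}$$

Let $g(s,a)$ be the value of $f_s$ at the point near $(v_1,v_0)$ that has first coordinate $s$ and $f=a$. Define $\tilde g$ in the same way near $(v_3,v_4)$. Implicit differentiation gives $\partial_sT/\partial_aT=-g$, and similarly for $\tilde T$. Differentiate (5.3) in $s$ and in $a$, and divide. This gives
$$\tilde g(P(s),a)\,P'(s)=g(s,a).$$

Fix $s$ and $c$, and vary $b$. Then $P(s)$ sweeps an interval, while $P'(s)$ does not depend on $a$. So $\tilde g$ is a function of its first argument times a function of its second. In other words, $f_s=F_1'(s)/\chi'(f)$ near $(v_3,v_4)$, for some $F_1$ and $\chi$. Integrating gives $\chi(f)=F_1(s)+F_2(t)$ there. The expression in (5.2) thus vanishes on an open set, and by analyticity on the whole square.

So (5.2) implies $\kappa_n\to0$, and Theorem 2.1 applies. ∎

## 6 Details for exploding moments

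*Proof of Theorem 2.3.* Let the inputs be bounded by $C_0\ge1$. Then $|\mathbb Ex_a^r|\le C_0^r/n$ for all $r\ge1$. There are at most $(2k)^{2k}$ words of length $2k$, so (4.1) and (4.6) give
$$\mathbb E\beta_k(\mu_{S_A}),\ \mathbb E\beta_k(\mu_S)\le(Ck)^{2k}.\tag{6.1}$$
Two circuits that share a cell, and use $\ell$ cells in total, visit at most $\ell+1$ lines. Hence
$$\operatorname{Var}\beta_k(\mu_S)=O(1/n).\tag{6.2}$$

**Step 1** (Necessity). Suppose the pattern is invisible. Truncating $x^k$ and using (6.1), we get $\beta_k(\mu_{S_A})-\beta_k(\mu_S)\to0$ in $L^2$. For large $n$ we have $\operatorname{Var}(x_a^2)\ge c/n$, so
$$\operatorname{Var}\beta_1(\mu_{S_A})=p^{-2}n^3\zeta_n\operatorname{Var}(x_a^2)\ge c'\zeta_n .$$
By (6.2), $\zeta_n\to0$.

For a circuit of length four, $\mathbb Ex_\pi$ equals $0$, $n^{-2}$ or $\mathbb Ex_a^4$, and it is at least as large for $A$ as for $X$. Each pair $e,f$ counted in $\rho_n$ gives a circuit that traverses $e$ twice and then $f$ twice. For this circuit the difference is $\operatorname{Var}(x_a^2)$. Therefore
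$$\mathbb E\beta_2(\mu_{S_A})-\mathbb E\beta_2(\mu_S)\ge c'\rho_n,$$
and $\rho_n\to0$.

**Step 2** (Sufficiency). Suppose $\zeta_n,\rho_n\to0$. Their defining sums have $O(n^3)$ and $O(n^2)$ terms. By Cauchy–Schwarz, the corresponding sums of $\sigma_e\sigma_f$ are $o(n^3)$ and $o(n^2)$.

For $r\in\{1,2\}$, expand $\mathbb E\beta_k^r$ over $r$-tuples of circuits. Call a tuple *bad* if it visits two distinct cells with the same label. All other tuples contribute equally for $A$ and $X$. A tuple with $\ell$ labels has expectation $O(n^{-\ell})$ in both models. So it suffices to show that the bad tuples with a given exact word of $\ell$ letters have total weight $o(n^{\ell+r})$.

Traverse the circuits in order. Stop at the first step whose cell $f$ is new but has the label of an earlier cell $e$. Let $v$ be the line from which this step starts. Let $Q$ be the graph formed by the earlier cells and the $r'\le r$ starting lines used so far. If $Q$ has $q$ edges, then it carries $q$ labels and has at most $q+r'$ vertices. Fix the shape of this partial traversal, for which there are boundedly many choices.

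- If $v\in e$, the pairs $(e,f)$ have total weight $o(n^2)$, and each fixes two vertices of $Q$.
- If $v\notin e$, they have total weight $o(n^3)$, and each fixes three vertices of $Q$.

Every other vertex has at most $N$ choices. So the total weight up to and including $f$ is $o(n^{q+r'})$. As in (4.1), the remaining steps and starting lines allow $O(n^{\ell-q+r-r'})$ choices. This proves the required bound.

The first two moments of $\beta_k(\mu_{S_A})$ and $\beta_k(\mu_S)$ therefore differ by $o(1)$. By (6.2), both variables equal $\mathbb E\beta_k(\mu_S)+o(1)$ in probability. Lemma 4.1 with $\nu_n=\mathbb E\mu_S$, which applies by (6.1), completes the proof. ∎
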